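\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Argmin}{Argmin}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bu}{\mathbf u}
\newcommand{\X}{\mathcal X}

\title{Exact Conic Convexification of Quantized Neural Network Training
at Square-Root Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a quantized neural network can be rewritten, with no relaxation gap, as linear optimization over the completely positive cone. In the formulation of Li et al., the order of the cone grows linearly with the number $N$ of samples. We show that linear growth is unnecessary. Consider networks of any fixed depth, with piecewise-polynomial activations and losses of fixed degree and finite-precision data. We construct in polynomial time an exact lift whose order is $\sqrt{N\log N}$ times a polynomial in the width, the number of pieces and the bit precisions. The lift preserves the optimal value and the optimal face, and it has exactly one vertex for each parameter code. The construction packs samples into residues modulo coprime integers and unpacks only their aggregated losses. Measured by variables plus nonzero coefficients, the exponent $1/2$ is optimal among all bounded mixed-binary quadratic models, even with arbitrary real coefficients and a single ReLU unit. More generally, with coefficients of $N^\alpha$ bits the optimal exponent is $\max\{1-\alpha,1/2\}$. For real-valued labels, a model that represents the loss needs linear size. A second construction removes the dominant samples-times-parameters term from the earlier bound, and has polynomial size at every depth for piecewise-linear networks.
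\end{abstract}

\section{Introduction}

Low-bit weights make neural networks cheaper to store and to evaluate, but they turn training into a combinatorial problem. Gradient heuristics for this problem give no certificate of optimality. This has led to exact formulations based on mixed-integer programming~\cite{icarte,thor}, Ising models~\cite{song} and conic optimization~\cite{li}.

The conic result closest to ours is the exact convexification theorem of Li et al.~\cite[Theorem~3]{li}. They encode a quantized feedforward network as a bounded mixed-binary quadratic program and apply Burer's completely positive lift~\cite{burer}. The resulting convex program has the same value as the training problem. Its optimal face projects onto the convex hull of the optimal solutions, and the extreme points of that face have rank one. For $P$ parameters of $B$ bits, $U$ units, $n$ activation pieces and $N$ samples, their variable count, and hence the order of the cone, is
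\begin{equation}\label{eq:old}
 O(BP+nNU+NBP).
\end{equation}

The dependence on $N$ is the main obstacle to scaling this formulation, since the lifted matrix has on the order of $N^2$ entries. Li et al.\ therefore split it into one block per sample and match the first two moments of the weights across blocks. This gives a lower bound. Their guarantee of exactness returns only when exponentially many moments are matched. Other exact formulations for ReLU-type networks face a similar choice. To our knowledge, each has size at least linear in $N$ or exponential in the architecture (Supplementary Section~\ref{sec:related}). The reason seems evident: every sample has its own activation pattern, so every sample should need its own variables.

We show that it does not. The objective depends only on the sum of the losses, and a mixed-binary program can determine this sum without having a variable for any single loss. Arrange the samples in an array with $h$ rows and about $N/h$ columns, and assign pairwise coprime moduli to the rows. The Chinese remainder theorem merges each column into one artificial sample. An integer polynomial that represents the loss then treats all samples of a column in one evaluation, which needs continuous auxiliary variables only. We add the results over the columns and use binary variables just once, to read the row sums from the total. The two costs are proportional to $N/h$ and $h\log N$, and they balance near $h=\sqrt N$.

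This balance comes from the Merlin--Arthur protocols of Aaronson and Wigderson~\cite{aw} and Williams~\cite{williams}. Those protocols rely on a random challenge drawn after the proof is fixed. An optimization model has no such challenge, because its minimizer may depend on every coefficient. Our construction replaces the random test by one exact linear equation.

The contributions are the following.
\begin{itemize}
\item \emph{Exact convexification of square-root order.}
For every fixed depth and degree, the conclusions of \cite[Theorem~3]{li} for quantized networks hold on finite-precision data with a cone of order $\sqrt{N\log N}$ times a polynomial in the remaining parameters (Theorem~\ref{thm:main}). Activations and losses may be discontinuous.

\item \emph{Linear dependence on the width per sample.}
A second packing removes the term $NBP$ from \eqref{eq:old}. For piecewise-linear networks its size is polynomial in the depth (Theorem~\ref{thm:width}).

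\item \emph{Matching lower bounds.}
No bounded mixed-binary quadratic model has worst-case size $o(\sqrt N)$. We determine the trade-off between size and coefficient length up to polylogarithmic factors, and we show that finite data precision is necessary (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tradeoff}).
\end{itemize}
Like the theorem they improve, these results concern representation. They do not give a faster training algorithm, and we report no experiments.

\section{Results}

\subsection{Framework overview}

Logarithms are to base two, and $[k]=\{1,\dots,k\}$.

\paragraph{Training instances.}
A network has depth $L$ and widths $m_0,\dots,m_L$, with $m_L=1$. Put $W=\max_\ell m_\ell$, $U=\sum_{\ell=1}^Lm_\ell$ and $P=\sum_{\ell=1}^Lm_\ell(m_{\ell-1}+1)$. On sample $s\in[N]$ the network starts from $\mathbf a^{(s,0)}=\mathbf x^{(s)}$ and computes
\[
 z_j^{(s,\ell)}=w_{j0}^{(\ell)}+\sum_{k=1}^{m_{\ell-1}}w_{jk}^{(\ell)}a_k^{(s,\ell-1)},
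 \qquad a_j^{(s,\ell)}=\sigma_\ell\bigl(z_j^{(s,\ell)}\bigr).
\]
Each weight and bias is an affine function of at most $B$ bits of its own. These bits are either free or required to sum to one, so both positional and one-hot codebooks are allowed. Together they form the \emph{code} $\bd\in\{0,1\}^d$, where $d\le BP$. Let $\X$ be the set of admissible codes. Training means minimizing
\[
 F(\bd)=\sum_{s=1}^N\mathcal L_s\bigl(a^{(s,L)}\bigr)
 \qquad\text{over }\bd\in\X.
\]

Each activation $\sigma_\ell$ and each sample loss $\mathcal L_s$ consists of at most $n$ polynomial pieces of degree at most $\kappa$. A breakpoint belongs to the piece on its right, and continuity is not required. The label of sample $s$ enters through the breakpoints and coefficients of $\mathcal L_s$. This covers ReLU, sign and spline activations, and squared, absolute, hinge, zero--one and interpolated losses.

The instance has \emph{precision} $\tau$ if there is an integer $1\le D\le2^\tau$ such that every input coordinate, codebook coefficient, breakpoint and polynomial coefficient equals $k/D$ for an integer $k$ with $|k|\le2^\tau$. We take $B,n,\kappa,\tau$ to be positive integers and define
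\begin{equation}\label{eq:params}
\begin{gathered}
 M=L+W+B+n+\tau,\qquad \theta=2^\tau(B+1)(W+1),\\
 \lambda=1+(2L+3)\kappa^{L+1}\lceil\log\theta\rceil,\qquad
 \Gamma=(\lambda M)^{C_0L\log(2\kappa)},
\end{gathered}
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The number $\lambda$ bounds the word length of an exact forward pass. None of these quantities depends on $N$. For fixed $L$ and $\kappa$, the factor $\Gamma$ is bounded by a polynomial in $M$. For $\kappa=1$ and arbitrary depth, $\Gamma=M^{O(L)}$.

\paragraph{Models and their lifts.}
Following the normal form in~\cite{li}, a \emph{model} is a feasible program
\begin{equation}\label{eq:model}
 \min\bigl\{\bu^\top\mathbf Q\bu+2\mathbf c^\top\bu:\
 \mathbf A\bu=\mathbf b,\ \bu\in\mathbb R_+^p,\
 u_i\in\{0,1\}\ (i\in\mathcal B)\bigr\}
\end{equation}
with $\mathbf Q$ symmetric. The polyhedron $\{\bu\ge\mathbf0:\mathbf A\bu=\mathbf b\}$ must be bounded and must satisfy $u_i\le1$ for $i\in\mathcal B$. The first $d$ coordinates are binary and hold the code. We denote them by $\pi(\bu)$. The \emph{size} of the model is $p+K$, where $K$ counts the nonzero entries of $\mathbf Q,\mathbf c,\mathbf A,\mathbf b$. The size of the model of Li et al.\ is also given by \eqref{eq:old}.

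Let $\mathcal C_{p+1}^*=\operatorname{cone}\{\mathbf v\mathbf v^\top:\mathbf v\in\mathbb R_+^{p+1}\}$, and let $\mathbf A_i$ be row $i$ of $\mathbf A$. The \emph{lift} of \eqref{eq:model} is the following convex program of \emph{order} $p+1$:
\begin{equation}\label{eq:lift}
\begin{aligned}
 \min\quad&\langle\mathbf Q,\boldsymbol\Lambda\rangle+2\mathbf c^\top\bu\\
 \text{s.t.}\quad&\mathbf A_i\bu=b_i,\quad
 \mathbf A_i\boldsymbol\Lambda\mathbf A_i^\top=b_i^2\quad\text{for every row }i,\\
 &\Lambda_{ii}=u_i\quad(i\in\mathcal B),\qquad
 \mathbf X=\begin{bmatrix}\boldsymbol\Lambda&\bu\\ \bu^\top&1\end{bmatrix}\in\mathcal C_{p+1}^*.
\end{aligned}
\end{equation}
We also write $\pi(\mathbf X)=\pi(\bu)$.

\begin{definition}[Three levels of exactness]
A model is \emph{optimum-preserving} if $\pi$ maps its set of minimizers onto $\Argmin_\X F$. It is \emph{loss-preserving} if $\pi$ maps its feasible set onto $\X$ and, for each $\bd\in\X$, the least objective value among feasible points with code $\bd$ is $F(\bd)$. It is \emph{faithful} if it is loss-preserving and each $\bd\in\X$ has exactly one feasible extension $\bu(\bd)$.
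\end{definition}

Our constructions are faithful, which is the strongest of these properties. The matching lower bounds assume only the weakest.

\subsection{Convex formulation of square-root order}

\begin{theorem}[Square-Root Exact Conic Convexification]\label{thm:main}
For every training instance of precision $\tau$ and every $h\in[N]$, one can construct, in time polynomial in $N$ and $\Gamma$, a faithful model with $\mathbf Q=\mathbf0$ and size
\[
 O\bigl(\Gamma\,(N/h+h\log(2N))\bigr).
\]
Its coefficients are rationals of $O(\Gamma h\log(2N))$ bits. For $h=\lceil\sqrt{N/\log(2N)}\rceil$, the size of the model, the order of its lift and the number of equations in the lift are all
\[
 O\bigl(\Gamma\sqrt{N\log(2N)}\bigr).
\]
For every $h$, the lift has the following properties.
\begin{enumerate}
\item[(a)] \emph{Optimal value}: its minimum equals $\min_\X F$.
\item[(b)] \emph{Optimal face}: $\pi$ maps its set of minimizers onto $\conv(\Argmin_\X F)$.
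\item[(c)] \emph{Rank-one vertices}: its feasible set is a polytope with exactly one vertex $[\bu(\bd);1][\bu(\bd);1]^\top$ for each $\bd\in\X$, and the objective equals $F(\bd)$ there. The vertices of the optimal face are those of the optimal codes.
\end{enumerate}
\end{theorem}

The construction is given in Methods, and the proof is completed in Supplementary Section~\ref{sec:proof-main}. At fixed depth and degree, the cone has fewer rows than there are samples once $N$ exceeds a polynomial in $M$. The whole lifted matrix has $O(\Gamma^2N\log(2N))$ entries. In its dependence on $N$, this matches the $N$ blocks of the sample-wise relaxation in~\cite{li} up to a logarithm, and there is no relaxation gap. The depth may also grow. For $\kappa=1$ the order is at most $N^{1/2+o(1)}$ whenever $L\log M=o(\log N)$.

\paragraph{Continuous weights.}
The polynomial dependence on $B$ gives an approximate version for continuous weights. Suppose that the weights and biases range over $[-1,1]^P$ and that the total loss is $G$-Lipschitz there in the maximum norm. For $0<\varepsilon\le G$, take $B=\lceil\log(2G/\varepsilon)\rceil$ and the codebook $w=-1+2^{1-B}\sum_{r=0}^{B-1}2^r\delta_r$. Every weight vector lies within $\varepsilon/G$ of a coded one, and the precision becomes $\tau+B$. At fixed depth and degree, Theorem~\ref{thm:main} gives a lift of order $\sqrt{N\log(2N)}\operatorname{poly}(M,\log(2G/\varepsilon))$. Its value is within $\varepsilon$ of the continuous optimum, and its optimal vertices encode $\varepsilon$-optimal networks.

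\subsection{Linear dependence on the width at every depth}

The factor $\Gamma$ can exceed $\sqrt N$ when the network is deep or the data set is small. A simpler packing applies in that range. It shares each weight--activation product among all samples.

\begin{theorem}[Shared Weight--Activation Products]\label{thm:width}
Every training instance of precision $\tau$ has a faithful model of size
\[
 O\bigl(BP+NU\kappa(n+\lambda)\bigr)
\]
with coefficients of $O(N\lambda+\log n)$ bits. It can be constructed in time polynomial in $N$, $M$ and $\lambda$. Its lift has properties (a)--(c) of Theorem~\ref{thm:main}.
\end{theorem}

For $\kappa=1$ we have $\lambda=O(L(\tau+\log(2BW)))$, so the bound is polynomial in every parameter. When only $W$ and $N$ vary, it replaces the $O(NW^2)$ of \eqref{eq:old} by $O(W^2+NW\log(2W))$. The proof is in Supplementary Section~\ref{sec:proof-width}.

\subsection{Optimality and the trade-off between size and precision}

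The lower bounds need only one trainable unit. Given $N$, put $d=\lceil\log N\rceil+1$ and $\mathbf w=2\bd-\mathbf1\in\{\pm1\}^d$. For distinct inputs $\mathbf x^{(1)},\dots,\mathbf x^{(N)}\in\{\pm1\}^d$ and labels $y_1,\dots,y_N$, let
\begin{equation}\label{eq:hard}
 F(\bd)=\sum_{s=1}^N\Bigl(\max\bigl\{0,\langle\mathbf w,\mathbf x^{(s)}\rangle-d+1\bigr\}-y_s\Bigr)^2 .
\end{equation}

\begin{theorem}[Lower Bounds for Exact Models]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for every $N$.
\begin{enumerate}
\item[(a)] \emph{Arbitrary real coefficients}: for some instance \eqref{eq:hard} with zero labels, every optimum-preserving model satisfies $pK\ge cN$. Its size is therefore at least $2\sqrt{cN}$. Moreover, $p\ge(cN/4)^{1/3}$.
\item[(b)] \emph{Short coefficients}: for each $\beta\ge1$ there is an instance \eqref{eq:hard} with zero labels for which every optimum-preserving model with $\beta$-bit rational coefficients has size at least $cN/(\beta+\log(2N))$.
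\item[(c)] \emph{Real labels}: for any distinct inputs and Lebesgue-almost every $\mathbf y\in\mathbb R^N$, every loss-preserving model of \eqref{eq:hard} has $K\ge N$.
\end{enumerate}
\end{theorem}

The model may depend on the data in any way, and no bound is placed on the time needed to find it. Parts (a) and (b) apply whenever the lift \eqref{eq:lift} has the optimal-face property of Theorem~\ref{thm:main}(b). Indeed, such a model is optimum-preserving by Fact~\ref{fact:burer} below, since a set of binary vectors is determined by its convex hull. Part (c) shows that the finite-precision hypothesis, which~\cite{li} does not need, cannot be dropped from Theorem~\ref{thm:main}.

\begin{corollary}[Optimal Size at Each Coefficient Length]\label{cor:tradeoff}
Fix $L$, $\kappa$ and $\alpha>0$, and consider all $N$-sample instances with $M\le(\log N)^2$, as $N\to\infty$. Up to polylogarithmic factors, the worst-case minimum size of an optimum-preserving model with coefficients of at most $N^\alpha$ bits is
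\[
 N^{\max\{1-\alpha,\,1/2\}}.
\]
With arbitrary real coefficients it is $\sqrt N$, again up to polylogarithmic factors.
\end{corollary}

Thus the long coefficients in Theorem~\ref{thm:main} are necessary, and still longer ones do not lower the exponent. Both statements are proved in Supplementary Section~\ref{sec:proof-lower}.

\section{Methods}

\subsection{From linear systems to completely positive lifts}\label{sec:standard}

We use the bounded case of Burer's theorem and recall its short proof.

\begin{fact}[Burer~\cite{burer}]\label{fact:burer}
The feasible set of \eqref{eq:lift} is the convex hull of the matrices $[\bu;1][\bu;1]^\top$ with $\bu$ feasible for \eqref{eq:model}.
\end{fact}

\begin{proof}
Each such matrix is feasible. Conversely, write a feasible $\mathbf X$ as $\sum_t[\mathbf v_t;\zeta_t][\mathbf v_t;\zeta_t]^\top$ with nonnegative factors. The equations give $\sum_t(\mathbf A_i\mathbf v_t-b_i\zeta_t)^2=0$ for each row, so $\mathbf A\mathbf v_t=\zeta_t\mathbf b$. If $\zeta_t=0$, boundedness forces $\mathbf v_t=\mathbf0$, and we discard the term. The other points $\bu_t=\mathbf v_t/\zeta_t$ lie in the polyhedron, and $\sum_t\zeta_t^2=1$. For $i\in\mathcal B$ we have $0=u_i-\Lambda_{ii}=\sum_t\zeta_t^2u_{ti}(1-u_{ti})$. All terms are nonnegative, so every $u_{ti}$ is binary.
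\end{proof}

\paragraph{Passage to normal form.}
A \emph{linear system} consists of linear equations and weak inequalities with integer coefficients, in binary and real variables. Its size is the number of variables plus the number of nonzero coefficients. Suppose that it is feasible and that an integer $H$ bounds the absolute values of its coefficients and of all coordinates of its solutions.

Replace each real variable by $u-H$, and add $u+u'=2H$ with $u,u'\ge0$. For each binary variable $u$, add $u+u'=1$ with $u'\ge0$. Give each inequality a nonnegative slack. The slack is bounded, because it is affine in bounded variables. A further variable fixed to one carries the constant term of an affine objective.

The result is a model whose feasible points correspond bijectively to the solutions of the system. The size grows by a constant factor. The new constraint coefficients are bounded by a polynomial in $H$ and the size. It therefore suffices to construct linear systems.

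\paragraph{Products with a bit.}
For $\delta\in\{0,1\}$, the McCormick inequalities~\cite{mccormick}
\begin{equation}\label{eq:mc}
 -H\delta\le y'\le H\delta,\qquad -H(1-\delta)\le y-y'\le H(1-\delta)
\end{equation}
hold if and only if $y'=\delta y$ and $|y|\le H$. Their number does not depend on $H$.

\subsection{Evaluating a formula at large integers}

A \emph{formula} $\phi$ is a tree of binary AND gates and unary NOT gates. Each leaf is a code bit $\delta_i$ or a bit $\xi_k$ of a data \emph{record} $\bxi=(\xi_0,\xi_1,\dots)$. Let $|\phi|$ be the number of nodes. Replacing AND by multiplication and NOT by $t\mapsto1-t$ gives an integer polynomial $\widetilde\phi(\bd,\bxi)$ that agrees with $\phi$ on binary arguments.

We shall substitute large integers for the record bits. An AND gate then multiplies two large quantities that both depend on $\bd$, and \eqref{eq:mc} cannot express such a product. To avoid it, we pass one running value through the two subformulas in turn. This is the classical conversion of a formula to a branching program~\cite{valiant}.

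\begin{lemma}[Multiplication by a Formula]\label{lem:scale}
Let $H\ge\Pi\ge2$ be integers, and let $\mathbf C$ be a vector of integers in $[0,\Pi]$. For each formula $\phi$ there is a linear system $\Sigma_\phi(y,y')$ in the code bits occurring in $\phi$, real variables $y,y'$ and further real variables. It has size $O(|\phi|)$ and coefficients of absolute value at most $H$. For every binary $\bd$ and every $y$ with $|y|\Pi^{|\phi|}\le H$, it has exactly one solution. In this solution
\[
 y'=y\,\widetilde\phi(\bd,\mathbf C),
\]
and every real variable has absolute value at most $|y|\Pi^{|\phi|}$.
\end{lemma}

\begin{proof}
We use induction on $\phi$, with a new variable $y''$ at each gate.
\begin{itemize}
\item For $\phi=\xi_k$, impose $y'=C_ky$.
\item For $\phi=\delta_i$, impose \eqref{eq:mc}.
\item For $\phi=\neg\psi$, impose $\Sigma_\psi(y,y'')$ and $y'=y-y''$. Then $|y'|\le|y|(1+\Pi^{|\psi|})\le|y|\Pi^{|\phi|}$.
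\item For $\phi=\psi_1\wedge\psi_2$, impose $\Sigma_{\psi_1}(y,y'')$ and $\Sigma_{\psi_2}(y'',y')$. The induction hypothesis applies to the second system because $|y''|\Pi^{|\psi_2|}\le|y|\Pi^{|\phi|}\le H$.
\end{itemize}
In each case the value of $y'$ and uniqueness follow from the induction hypothesis. Each node adds a constant to the size.
\end{proof}

\subsection{Residue packing of the samples}

The next proposition is the core of Theorem~\ref{thm:main}. It applies to any sum of losses whose binary digits have small formulas.

\begin{proposition}[Exact Summation in Sublinear Size]\label{prop:pack}
Let $\phi_0,\dots,\phi_{\mu-1}$ be formulas with $S$ nodes in total, where $\mu\ge1$, and put $f=\sum_k2^k\phi_k$. Let $\bxi^{(1)},\dots,\bxi^{(N)}$ be binary records with $\xi_0^{(s)}=1$, and let $h\in[N]$. There are a linear system of size
\[
 O\bigl(d+SN/h+Sh(\mu+\log(2N))\bigr)
\]
and a linear form $\Phi$ such that every $\bd\in\{0,1\}^d$ extends to exactly one solution, and at that solution
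\[
 \Phi=\sum_{s=1}^Nf(\bd,\bxi^{(s)}).
\]
All coefficients and solution coordinates have absolute value $2^{O(Sh(\mu+\log(2N)))}$. The construction takes polynomial time.
\end{proposition}

\begin{proof}
\emph{Step 1: moduli.}
Put $v=\lceil N/h\rceil\le2N/h$. Arrange the records as $\bxi^{(i,j)}$ with $i\in[h]$ and $j\in[v]$, and fill unused positions with the zero record. Let $\rho=\mu+\lceil\log v\rceil$, and define the row sums
\[
 r_i^\star(\bd)=\sum_{j=1}^v\xi_0^{(i,j)}f(\bd,\bxi^{(i,j)}).
\]
They satisfy $0\le r_i^\star<2^\rho$, and they add up to the required total.

Let $q_i$ be the least power of the $i$th prime that is at least $2^\rho$, and put $\Pi=q_1\cdots q_h$. By Chebyshev's estimate the $h$th prime is $O(h\log(2h))$. Hence
\begin{equation}\label{eq:Pi}
 \log\Pi=O\bigl(h(\mu+\log(2N))\bigr),\qquad \Pi\ge\max\{2,h,2^\rho\}.
\end{equation}
The Chinese remainder theorem gives integer vectors $\mathbf C_1,\dots,\mathbf C_v$ with entries in $[0,\Pi)$ such that
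\begin{equation}\label{eq:crt}
 \mathbf C_j\equiv\bxi^{(i,j)}\pmod{q_i}\qquad(i\in[h],\ j\in[v]).
\end{equation}
It also gives integers $e_i\in[0,\Pi)$ with $e_i\equiv1\pmod{q_i}$ and $e_i\equiv0\pmod{q_{i'}}$ for $i'\ne i$.

\emph{Step 2: one evaluation per column.}
For each $j$, introduce a real variable $y_j$ and impose $y_j=C_{j0}$. For each $k$, add a copy of $\Sigma_{\phi_k}(y_j,y_{jk})$ with $\mathbf C=\mathbf C_j$ and $H=\Pi^{S+1}$. Add also a real variable $Y$ and the equation
\[
 Y=\sum_{j=1}^v\sum_{k=0}^{\mu-1}2^ky_{jk}.
\]
By Lemma~\ref{lem:scale}, the code determines all these variables, and $y_{jk}=C_{j0}\widetilde\phi_k(\bd,\mathbf C_j)$. In particular, $Y$ is an integer, and $|Y|\le v2^\mu\Pi^{S+1}\le\Pi^{S+2}$. Integer polynomials preserve congruences, so \eqref{eq:crt} gives
\begin{equation}\label{eq:cong}
 Y\equiv r_i^\star(\bd)\pmod{q_i}\qquad(i\in[h]).
\end{equation}

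\emph{Step 3: one equation recovers every row sum.}
Let $\eta$ be the least integer with $2^\eta>\Pi^{S+2}$. Introduce binary variables $r_{ik}$ and $T_k$, and abbreviate
\[
 r_i=\sum_{k=0}^{\rho-1}2^kr_{ik},\qquad T=-2^\eta+\sum_{k=0}^{\eta}2^kT_k.
\]
Set $\Phi=\sum_ir_i$, and impose the linear equation
\begin{equation}\label{eq:unpack}
 Y=\sum_{i=1}^he_ir_i+\Pi T.
\end{equation}

Suppose that \eqref{eq:unpack} holds. Reducing it modulo $q_i$ and using \eqref{eq:cong} gives $r_i\equiv r_i^\star\pmod{q_i}$. Both numbers lie in $[0,2^\rho)\subseteq[0,q_i)$, so they are equal. The equation then determines $T$, and binary expansions are unique. Hence there is at most one solution, and $\Phi$ has the stated value at it.

Conversely, put $r_i=r_i^\star$. By \eqref{eq:cong}, every $q_i$ divides $Y-\sum_{i'}e_{i'}r_{i'}$, so $\Pi$ divides it too. By \eqref{eq:Pi}, $0\le\sum_ie_ir_i\le h\Pi2^\rho\le\Pi^3$. The quotient $T$ therefore satisfies
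\[
 |T|\le\Pi^{S+1}+\Pi^2\le\Pi^{S+2}<2^\eta,
\]
so it has the required expansion. A solution exists.

\emph{Step 4: size.}
Step~2 contributes $O(vS)$, since $\mu\le S$. Step~3 contributes $O(h\rho+\eta)=O(S\log\Pi)$. All numbers are bounded by $\Pi^{O(S)}$. The stated bounds follow from \eqref{eq:Pi}. The primes and the Chinese remainders can be computed in polynomial time.
\end{proof}

The order of Steps~2 and~3 is what produces the saving. Unpacking each column separately would cost at least one binary variable per sample.

\section{Conclusion}

Exact completely positive formulations of quantized training do not need a variable for each sample. At fixed depth and degree, the optimal exponent of $N$ in the size of the underlying model is $1/2$, and the corresponding lift keeps the optimal value, the optimal face and rank-one vertices. The saving requires continuous variables that carry about $\sqrt N$ bits each. Expanding them into spins would cancel it, so we claim no reduction in Ising hardware.

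Two questions remain. The first is whether the factor $\Gamma$ can be made polynomial in the depth for piecewise-linear networks. The second concerns dense models. Theorem~\ref{thm:lower} shows that the order $N^{1/2+o(1)}$ is optimal when $K\le p^{1+o(1)}$. With no restriction on $K$, it leaves the optimal exponent of the order between $1/3$ and $1/2$.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\begin{center}{\Large\bfseries Supplementary Information}\end{center}

\section{Extended Related Work}\label{sec:related}

\subsection{Convex and mixed-integer formulations of training}

For two-layer ReLU networks, Pilanci and Ergen~\cite{pilanci} enumerate activation patterns of the data. Prakhya, Birdal and Yurtsever~\cite{pby} use a completely positive matrix with rows indexed by the samples. For general architectures, Bienstock, Mu\~noz and Pokutta~\cite{bmp} give approximate linear programs of size linear in $N$ and exponential in the input and parameter dimensions. Any function of $d$ bits has a quadratic representation with $O(2^{d/2})$ auxiliary bits~\cite{abcg}. This removes $N$ at a cost exponential in the code length.

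Prakhya and Yurtsever~\cite{py} recently obtained a generalized completely positive lift of order independent of $N$ for linear networks with squared loss. There the loss depends on the data only through second moments. Theorem~\ref{thm:lower} shows that, for the models \eqref{eq:model}, one quantized ReLU unit rules out any bound that is polynomial in $M$ and independent of $N$.

Song et al.~\cite{song} count $O(W^2L+NWL\log W)$ encoded bits for a family of sign networks. Their encoding has bilinear equations, which they remove afterwards by penalties and order reduction. Theorem~\ref{thm:width} obtains the same dependence on $W$ and $N$ with linear equations only, as Fact~\ref{fact:burer} requires.

\subsection{Batch evaluation and counting arguments}

Splitting a sum into a square array and verifying its partial sums algebraically is the method of~\cite{aw,williams}. Williams applies it to arithmetized formulas, using polynomial interpolation and a random evaluation point. Computing on many inputs at once through integer residues is standard in homomorphic encryption~\cite{cheon}. Proposition~\ref{prop:pack} combines these ideas with~\cite{mccormick,valiant} to obtain a deterministic mixed-binary system that is exact for all codes at once. Theorem~\ref{thm:width} adapts the test of Korec and Wiedermann~\cite{kw}, which checks an integer matrix product on one vector of large powers.

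Lower bounds on formulations by counting go back to Rothvo{\ss}~\cite{rothvoss}. We handle real coefficients by counting sign patterns, as in Goldberg and Jerrum~\cite{gj} and Hrube\v{s} and Talebanfard~\cite{ht}.

\section{Proof of the Square-Root Convexification Theorem}\label{sec:proof-main}

\subsection{An integer form of the forward pass}

Treat the loss as a layer $L+1$ with one unit, fixed weight one, zero bias and activation $\mathcal L_s$. Define
\[
 E_0=D,\qquad G_\ell=DE_{\ell-1},\qquad E_\ell=DG_\ell^\kappa\qquad(1\le\ell\le L+1).
\]
In layer $\ell$, put $\hat w=Dw$, $\hat z=G_\ell z$ and $\hat a=E_\ell a$. If piece $i$ of the activation is $\sum_r\gamma_{ir}z^r$, put $g_{ir}=D\gamma_{ir}G_\ell^{\kappa-r}$. Let $t_i$ be $G_\ell$ times the $i$th breakpoint. The numbers $g_{ir}$ and $t_i$ are integers. They depend on $\ell$, and they depend on $s$ only when $\ell=L+1$. The forward pass becomes
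\begin{align}
 \hat z_j^{(s,\ell)}&=E_{\ell-1}\hat w_{j0}^{(\ell)}+\sum_k\hat w_{jk}^{(\ell)}\hat a_k^{(s,\ell-1)},\label{eq:intz}\\
 \hat a_j^{(s,\ell)}&=\sum_{r=0}^\kappa g_{ir}\bigl(\hat z_j^{(s,\ell)}\bigr)^r
 \qquad\text{if }t_{i-1}\le\hat z_j^{(s,\ell)}<t_i.\label{eq:inta}
\end{align}
All these values are integers, and $F=E_{L+1}^{-1}\sum_s\hat a^{(s,L+1)}$.

\begin{lemma}[Word Length]\label{lem:word}
For every binary $\bd$, the numbers $E_\ell$, $\hat w$, $\hat z$, $\hat a$, the scaled breakpoints $t_i$, and the sums $\sum_r|g_{ir}|\max\{1,|\hat z|\}^r$ all have absolute value less than $2^\lambda$.
\end{lemma}

\begin{proof}
With $\theta$ from \eqref{eq:params}, put $V_0=\theta$ and $V_\ell=(\theta^2V_{\ell-1})^\kappa$. We show that $V_\ell$ bounds the listed numbers of layer $\ell$. This holds for $E_0$ and the scaled inputs. Assume it for layer $\ell-1$. Since $|\hat w|\le(B+1)2^\tau$, each of $|\hat w|$, $|\hat z|$, $G_\ell$ and $|t_i|$ is at most $\theta V_{\ell-1}$. Hence $E_\ell$ and the listed sums, which bound $|\hat a|$, are at most
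\[
 (\kappa+1)2^\tau(\theta V_{\ell-1})^\kappa\le V_\ell.
\]
Here we used $(\kappa+1)2^\tau\le\theta^\kappa$. A second induction gives $V_\ell\le\theta^{(2\ell+1)\kappa^\ell}$, so $V_\ell\le V_{L+1}<2^\lambda$.
\end{proof}

We may thus take $t_0=-2^\lambda$ and $t_n=2^\lambda$ in \eqref{eq:inta}. A function with fewer than $n$ pieces is padded with empty pieces at $2^\lambda$, with zero coefficients.

\subsection{Formulas for one sample}

\begin{fact}[Logarithmic-Depth Arithmetic; see {\cite[Chapter~3]{wegener}}]\label{fact:arith}
For $k\ge2$, the sum of $k$ integers of $k$ bits, the product of two such integers and the comparison of two such integers have Boolean circuits of fan-in two and depth $O(\log k)$. These circuits can be constructed in time polynomial in $k$.
\end{fact}

Let the record $\bxi^{(s)}$ consist of the bit $\xi_0=1$, the scaled inputs $\hat{\mathbf a}^{(s,0)}$, and the numbers $t_i,g_{ir}$ of layer $L+1$ for sample $s$. Write each integer as a two's-complement word of $\lambda+2$ bits.

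\begin{lemma}[Formulas for the Sample Loss]\label{lem:formula}
There are formulas $\phi_0,\dots,\phi_\lambda$, independent of $s$, such that
\[
 \sum_{k=0}^\lambda2^k\phi_k(\bd,\bxi^{(s)})=2^\lambda+\hat a^{(s,L+1)}
\]
for all binary $\bd$ and all $s$. Their total number of nodes and the time to construct them are $(\lambda M)^{O(L\log(2\kappa))}$.
\end{lemma}

\begin{proof}
Evaluate \eqref{eq:intz}--\eqref{eq:inta} modulo $2^{\lambda+2}$. By Lemma~\ref{lem:word}, the words for $\hat z$, $\hat a$ and $t_i$ represent their true signed values. Signed words can be compared by flipping their sign bits and comparing them as unsigned words.

A layer is computed in the following stages, with all operations of a stage done in parallel.
\begin{enumerate}
\item Decode each weight by masking its codebook coefficients with the code bits and summing.
\item Form the products and the sum in \eqref{eq:intz}.
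\item Form $\hat z^2,\dots,\hat z^\kappa$ in $\lceil\log\kappa\rceil$ rounds of multiplication.
\item For every piece, multiply these powers by the $g_{ir}$ and sum.
\item Compare $\hat z$ with all $t_i$, mask the values of the inactive pieces, and sum.
\end{enumerate}
Every word length and every number of summands is at most $\lambda M$. By Fact~\ref{fact:arith}, a layer has depth $O(\log(2\kappa)\log(\lambda M))$. After layer $L+1$, add $2^\lambda$. The result lies in $[0,2^{\lambda+1})$, and we output its $\lambda+1$ lowest bits.

Rewriting the gates with AND and NOT multiplies the depth by a constant. The constants $1$ and $0$ are supplied by $\xi_0$ and $\neg\xi_0$. Finally, each output of a circuit of fan-in two and depth $t$ unfolds into a formula with fewer than $2^{t+1}$ nodes. Here $t=O(L\log(2\kappa)\log(\lambda M))$, which gives the bound.
\end{proof}

\subsection{Completion of the proof}

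\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:pack} to the formulas of Lemma~\ref{lem:formula}, with $\mu=\lambda+1$. Add the one-hot equations that define $\X$, which have size $O(d)$. Each $\bd\in\X$ has exactly one extension, there are no other solutions, and
\[
 \frac{\Phi-N2^\lambda}{E_{L+1}}=\frac1{E_{L+1}}\sum_s\hat a^{(s,L+1)}=F(\bd).
\]
Take the left side as the objective and pass to normal form as in Section~\ref{sec:standard}. This gives a faithful model with $\mathbf Q=\mathbf0$.

Since $d\le BP\le M^4$, we have $d+S\mu\le\Gamma$ when $C_0$ is large enough. Also $\mu+\log(2N)\le2\mu\log(2N)$. The bounds on size, coefficient length and time follow from Proposition~\ref{prop:pack}. Because $\log(2N)\le N$, the stated choice of $h$ lies between $\sqrt{N/\log(2N)}$ and twice that value. This gives the square-root bound. The lift has two equations per row, one per binary variable and one for its corner entry.

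By Fact~\ref{fact:burer}, the feasible set of the lift is the convex hull of the matrices $\mathbf X(\bd)=[\bu(\bd);1][\bu(\bd);1]^\top$ for $\bd\in\X$. The linear map $\pi$ sends them to distinct vertices of $[0,1]^d$, so each is a vertex of the hull. The objective is linear and equals $F(\bd)$ at $\mathbf X(\bd)$. Its minimum is therefore $\min_\X F$, and its set of minimizers is $\conv\{\mathbf X(\bd):\bd\in\Argmin_\X F\}$. This proves (a)--(c). The last argument applies to every faithful model.
\end{proof}

\section{Proof of the Width Bound}\label{sec:proof-width}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We use the integer form \eqref{eq:intz}--\eqref{eq:inta}, which has $U+1$ units.

\emph{Activations.}
For each sample and unit, introduce bits $\zeta_0,\dots,\zeta_\lambda$, selector bits $\chi_1,\dots,\chi_n$ and real variables $\hat z,y_0,\dots,y_\kappa$. Impose
\begin{gather*}
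 \hat z=-2^\lambda+\sum_{k=0}^\lambda2^k\zeta_k,\qquad \sum_i\chi_i=1,\qquad
 \sum_it_{i-1}\chi_i\le\hat z\le\sum_i(t_i-1)\chi_i,\\
 y_\kappa=\sum_ig_{i\kappa}\chi_i,\qquad
 y_r=\sum_ig_{ir}\chi_i-2^\lambda y_{r+1}+\sum_{k=0}^\lambda2^k(\zeta_ky_{r+1})
 \quad(0\le r<\kappa).
\end{gather*}
Encode each product $\zeta_ky_{r+1}$ by \eqref{eq:mc} with $H=2^\lambda$, and write $\hat a=y_0$. The first line selects the unique piece containing the integer $\hat z$. The second line is Horner's rule. Thus $\hat z$ determines all these variables, and \eqref{eq:inta} holds. These constraints have total size $O(NU\kappa(n+\lambda))$.

\emph{Affine maps.}
Put $R=2^{\lambda+1}$ and $\bar a_k^{(\ell)}=\sum_sR^{s-1}\hat a_k^{(s,\ell)}$. For $\ell=0$ this is a constant. For $1\le\ell\le L$ it is a new real variable with this defining equation. For each unit, impose the single equation
\begin{equation}\label{eq:packedlayer}
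 \sum_{s=1}^NR^{s-1}\hat z_j^{(s,\ell)}
 =\Bigl(\sum_{s=1}^NR^{s-1}\Bigr)E_{\ell-1}\hat w_{j0}^{(\ell)}
 +\sum_k\hat w_{jk}^{(\ell)}\bar a_k^{(\ell-1)}.
\end{equation}
Expand each weight in its code bits, and encode each product of a bit with a variable $\bar a_k^{(\ell-1)}$ by \eqref{eq:mc} with $H=R^N$. There are at most $BP$ such products. Together with the equations for $\X$, this part has size $O(BP+NU)$.

\emph{Exactness.}
Fix $\bd\in\X$. By Lemma~\ref{lem:word}, the true forward pass has $|\hat z|,|y_r|<2^\lambda$ and $|\bar a|\le R^N$, so it gives a solution. Conversely, take any solution and assume that its values in layer $\ell-1$ are the true ones. This holds for $\ell=1$. For a unit in layer $\ell$, let $\epsilon_s$ be the difference between $\hat z_j^{(s,\ell)}$ and its true value. Each $\epsilon_s$ is an integer with $|\epsilon_s|<R$. Equations \eqref{eq:intz} and \eqref{eq:packedlayer} give $\sum_sR^{s-1}\epsilon_s=0$. The first nonzero $\epsilon_s$ would be divisible by $R$, so all of them vanish. Hence layer $\ell$ has its true values, and by induction the solution is unique.

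With objective $E_{L+1}^{-1}\sum_s\hat a^{(s,L+1)}$, Section~\ref{sec:standard} gives a faithful model. All numbers in the system are bounded by $2^{O(N\lambda)}$, and the logarithm of its size is $O(N\lambda+\log n)$. This gives the coefficient and time bounds. Properties (a)--(c) follow from faithfulness, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs of the Lower Bounds}\label{sec:proof-lower}

\subsection{Finitely many candidate minimizers}

Consider a model \eqref{eq:model}. A \emph{triple} consists of an assignment $\bar\bu\in\{0,1\}^{\mathcal B}$, a set $J\subseteq[p]\setminus\mathcal B$ and a set $I$ of rows. It defines the square system
\begin{equation}\label{eq:kkt}
 \begin{bmatrix}\mathbf Q_{JJ}&\mathbf A_{IJ}^\top\\ \mathbf A_{IJ}&\mathbf0\end{bmatrix}
 \begin{bmatrix}\bu_J\\ \boldsymbol\nu\end{bmatrix}
 =\begin{bmatrix}-\mathbf c_J-\mathbf Q_{J\mathcal B}\bar\bu\\
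 \mathbf b_I-\mathbf A_{I\mathcal B}\bar\bu\end{bmatrix}.
\end{equation}
Let $\Delta$ be its determinant, with $\Delta=1$ for the empty system. If $\Delta\ne0$, the \emph{candidate} of the triple is the vector that equals $\bar\bu$ on $\mathcal B$, the solution $\bu_J$ on $J$, and zero elsewhere. The next lemma is a standard property of quadratic programs.

\begin{lemma}\label{lem:candidate}
If $\bar\bu$ has a feasible extension, then the least objective value among its feasible extensions is attained at a feasible candidate with binary part $\bar\bu$.
\end{lemma}

\begin{proof}
The feasible extensions form a compact set. Among the minimizers, choose $\bu$ whose set $J$ of positive continuous coordinates is smallest. Let $I$ index a row basis of the submatrix formed by the columns $J$ of $\mathbf A$.

For $\mathbf v\in\ker\mathbf A_{IJ}$, a small move of $\bu_J$ along $\pm\mathbf v$ remains feasible. The gradient in $\bu_J$ is therefore orthogonal to this kernel, so \eqref{eq:kkt} holds for some $\boldsymbol\nu$. Minimality also gives $\mathbf v^\top\mathbf Q_{JJ}\mathbf v\ge0$. If equality held for some $\mathbf v\ne\mathbf0$, the objective would be constant along that line. We could then move in one of its two directions until a coordinate in $J$ vanished, contrary to the choice of $J$. Thus $\mathbf Q_{JJ}$ is positive definite on the kernel.

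Now let $(\mathbf v,\boldsymbol\nu')$ be a null vector of the matrix in \eqref{eq:kkt}. Then $\mathbf A_{IJ}\mathbf v=\mathbf0$ and $\mathbf v^\top\mathbf Q_{JJ}\mathbf v=0$, so $\mathbf v=\mathbf0$. The rows of $\mathbf A_{IJ}$ are independent, so $\boldsymbol\nu'=\mathbf0$. Hence $\Delta\ne0$, and $\bu$ is the candidate of this triple.
\end{proof}

\subsection{Counting optimal sets}

\begin{fact}[Warren, Pollack--Roy; see {\cite[Theorem~6.2.1]{matousek}}]\label{fact:warren}
For $t\ge k\ge2$, any $t$ real polynomials of degree at most $g\ge1$ in $k$ variables realize at most $(50gt/k)^k$ sign vectors in $\{-,0,+\}^t$.
\end{fact}

By repeating polynomials if necessary, the bound $(50gt)^k$ holds for every $t\ge1$.

The \emph{template} of a model specifies its numbers of variables and rows, the set $\mathcal B$, and the positions of its nonzero coefficients. Boundedness forces $\mathbf A\ne\mathbf0$, so there is at least one such position.

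\begin{lemma}\label{lem:count}
There is an absolute constant $C_1$ with the following property. For fixed $d$, the models with at most $p$ variables and at most $K$ nonzero coefficients have at most $2^{C_1pK}$ different sets of minimizing codes.
\end{lemma}

\begin{proof}
Deleting redundant equations leaves at most $p$ rows and does not increase $K$. There are then at most $2p^2+2p$ coefficient positions. The number of templates is at most $p^22^p(2p^2+2p+1)^K=2^{O(pK)}$.

Fix a template. Regard its coefficients, together with a threshold $\vartheta$, as at most $K+1$ real variables. There are at most $4^p$ triples. For each of them, Cramer's rule shows that $\Delta$ and the entries of $\tilde\bu=\Delta\bu$, where $\bu$ is the candidate, are polynomials of degree at most $2p$. Consider
\[
 \Delta,\qquad \tilde\bu,\qquad \mathbf A\tilde\bu-\Delta\mathbf b,\qquad
 \tilde\bu^\top\mathbf Q\tilde\bu+2\Delta\,\mathbf c^\top\tilde\bu-\vartheta\Delta^2.
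\]
These are at most $2p+2$ polynomials of degree at most $4p+1$. Their signs determine whether the candidate exists, is feasible and has objective value at most $\vartheta$.

By Lemma~\ref{lem:candidate}, the signs for all triples determine which codes have a feasible extension of value at most $\vartheta$. When $\vartheta$ is the optimal value, these are exactly the minimizing codes. By Fact~\ref{fact:warren}, the number of sign vectors is at most
\[
 \bigl(50(4p+1)(2p+2)4^p\bigr)^{K+1}=2^{O(pK)}.
\]
Multiplying by the number of templates proves the lemma.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\mathbf w,\mathbf x\in\{\pm1\}^d$, the inner product is $d$ if $\mathbf w=\mathbf x$ and at most $d-2$ otherwise. The unit in \eqref{eq:hard} thus outputs $1$ if $\mathbf w=\mathbf x$ and $0$ otherwise. With zero labels, the optimal weight vectors are exactly those outside the set of inputs. Such vectors exist, because $2^d\ge2N$. The number of different optimal sets is therefore
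\begin{equation}\label{eq:many}
 \binom{2^d}{N}\ge\Bigl(\frac{2^d}{N}\Bigr)^N\ge2^N.
\end{equation}

(a) Let $t=\lfloor cN\rfloor$. There are at most $t^2\le4^t$ pairs of positive integers $(p,K)$ with $pK\le t$. By Lemma~\ref{lem:count}, the corresponding models have at most $2^{(C_1+2)t}$ sets of minimizing codes. This is less than $2^N$ if $c\le1/(C_1+3)$. By \eqref{eq:many}, some instance requires $pK>cN$. For this instance, $p+K\ge2\sqrt{pK}\ge2\sqrt{cN}$. Deleting redundant rows from any of its optimum-preserving models gives one with $K\le4p^2$, so $4p^3\ge cN$.

(b) Let $1\le t\le N$. After zero rows are deleted, a model of size at most $t$ has at most $t$ rows. If its coefficients have $\beta$ bits, it is described by $C_2t(\beta+\log(2N))$ bits, for an absolute constant $C_2$. For small enough $c$ and $t\le cN/(\beta+\log(2N))$, there are fewer than $2^N$ such models. The claim follows from \eqref{eq:many}. If the stated bound is below one, there is nothing to prove.

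(c) Let $\bd_s$ be the code of $\mathbf w=\mathbf x^{(s)}$, and let $\bd_0$ be the code of a weight vector that is not an input. Then
\begin{equation}\label{eq:labels}
 F(\bd_s)-F(\bd_0)=(1-y_s)^2-y_s^2=1-2y_s\qquad(s\in[N]).
\end{equation}
Suppose that a loss-preserving model has $K<N$. By Lemma~\ref{lem:candidate}, each of $F(\bd_0),\dots,F(\bd_N)$ is the objective value at the candidate of some triple. Fix the template and these $N+1$ triples. The $N+1$ values are then rational functions of at most $K$ coefficients. By \eqref{eq:labels}, $\mathbf y$ lies in the image of a smooth map into $\mathbb R^N$ from an open set of dimension less than $N$. This image has measure zero. There are countably many choices of template and triples, so the union of the images also has measure zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
With zero labels, the squared loss in \eqref{eq:hard} may be replaced by the absolute loss without changing $F$. Appending $L-1$ ReLU layers of width one, with fixed weight one and zero bias, also leaves $F$ unchanged. The resulting instances have degree one, depth $L$ and $M=O(\log N)$. They belong to the class for large $N$. Theorem~\ref{thm:lower}(a) and (b) give the lower bounds $\Omega(\sqrt N)$ and $\Omega(N^{1-\alpha})$.

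For the upper bound, $\Gamma$ is polylogarithmic in $N$ throughout the class. Apply Theorem~\ref{thm:main} with
\[
 h=\Bigl\lfloor\frac{N^{\min\{\alpha,1/2\}}}{C_3\Gamma\log(2N)}\Bigr\rfloor,
\]
where $C_3$ is a large constant. For large $N$ we have $h\in[N]$. The coefficients have at most $N^\alpha$ bits, and the size is $O\bigl(\Gamma^2\log(2N)\,N^{\max\{1-\alpha,1/2\}}\bigr)$. The statement for real coefficients follows from the case $\alpha=1/2$ and Theorem~\ref{thm:lower}(a).
\end{proof}

\end{document}
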